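\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\F}{\mathbb{F}}
\newcommand{\DF}{\mathbb{DF}}
\newcommand{\ii}{\mathbf{i}}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\title{A Short Proof of the Autonne-Takagi Decomposition of Dual Complex Symmetric and Dual Quaternion $\eta$-Hermitian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

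\begin{abstract}
This paper gives one short induction that proves the Autonne-Takagi decomposition, stated by Xu, Wei and Yan, for all dual complex symmetric matrices and all dual quaternion $\eta$-Hermitian matrices, where $\eta$ is a unit pure imaginary quaternion.
The only spectral fact used is that a real symmetric matrix has an eigenvector.
The classical Autonne-Takagi decomposition is not assumed, and repeated or zero singular values need no separate treatment.
The criterion of the same authors for the dual LU decomposition is also proved directly, under the assumption of nonzero pivots that is implicit in their formulas. An example shows that this assumption cannot be dropped.
\end{abstract}

\section{Introduction}

Dual matrices appear in kinematics, robotics and automatic differentiation, where they record a matrix together with its first-order variation.
Several classical factorizations have been carried over to them, including the spectral decomposition of dual real symmetric matrices \cite{Gutin} and of dual quaternion Hermitian matrices \cite{QL}.

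The Autonne-Takagi decomposition \cite{Autonne,Takagi} diagonalizes a complex symmetric matrix by a unitary congruence. Horn and Zhang \cite{HZ} extended it to quaternion $\eta$-Hermitian matrices.
Xu, Wei and Yan \cite[Theorems 3.1 and 3.3]{XWY} stated the dual versions of both results. They follow the block method of \cite{Gutin,QL}: diagonalize the standard part, remove the off-diagonal blocks of the infinitesimal part, and diagonalize the remaining blocks.
Their computation treats the transpose of a complex unitary matrix as its inverse, and it needs repair (Example \ref{ex:repeated}).
Yao and Hou \cite[Theorem 3.8 and Proposition 4.9]{YH} carried out the block method for quaternions.
Their proof composes six unitary transformations and has a separate case for a singular standard part. It invokes the classical Autonne-Takagi decomposition and the spectral theorems for complex and quaternion skew-Hermitian matrices.
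Malvetti et al.\ \cite{MDES} treat the related problem of diagonalizing differentiable and analytic paths, using the structure theory of symmetric Lie algebras.

This paper replaces the block method by the construction of a single column.
For a complex symmetric matrix $M$, the map $x\mapsto M\bar x$ is self-adjoint over $\mathbb{R}$, and so is its quaternion analogue.
Working over $\mathbb{R}$, we obtain one dual Takagi vector by solving one linear equation. We split this vector off and repeat.
The singular values are never grouped, and the same lines prove the complex and the quaternion theorem.

The ingredients are classical.
The real form of the Takagi problem and the deflation argument are textbook material \cite{HJ}.
Compressing a perturbation to an eigenspace is the first step of degenerate perturbation theory \cite[Chapter II]{Kato}. Qi and Luo \cite[Theorem 3.4]{QL} solve the analogous linear equation for a dual Hermitian matrix at a simple eigenvalue.
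Unitary completion of dual complex matrices is also known; see \cite[Lemma 2.5]{ZZ}.
Our contribution is to combine these into a short proof of the full theorem.

Section \ref{sec:pre} fixes the notation, and Section \ref{sec:takagi} proves the dual Autonne-Takagi decomposition.
Section \ref{sec:lu}, which is independent of Section \ref{sec:takagi}, proves the LU theorems of \cite{XWY} for nonzero pivots.
Section \ref{sec:ex} contains three exact examples.

\section{Preliminaries}\label{sec:pre}

Throughout, $\F$ is $\mathbb{R}$, $\mathbb{C}$ or the quaternions $\mathbb{H}$. The conjugate transpose of $X$ is $X^*$, and its $(p,q)$ entry is $X(p,q)$.

\subsection{Dual Numbers}

Let $\DF=\F+\epsilon\F$, where $\epsilon^2=0$ and $\epsilon$ commutes with $\F$.
A matrix $A\in\DF^{m\times n}$ is written $A=A_s+\epsilon A_i$, with standard part $A_s$ and infinitesimal part $A_i$. Conjugation and transposition act on each part.
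The set $\mathbb{DR}$ is ordered lexicographically, with standard parts compared first.

If $A_s$ is invertible, then $A$ has the inverse $A_s^{-1}-\epsilon A_s^{-1}A_iA_s^{-1}$.
A square dual matrix $V$ is \emph{unitary} if $V^*V=I$. Then $VV^*=I$ as well, because $\DF^{n\times n}$ is a finite-dimensional real algebra.

\subsection{Quaternions}

Let $\eta$ be a unit pure imaginary quaternion, so that $\bar\eta=-\eta$ and $\eta^2=-1$.
Following \cite{HZ}, put $X^{\eta H}=\bar\eta X^*\eta$, and call $X$ \emph{$\eta$-Hermitian} if $X^{\eta H}=X$.
To treat symmetric and $\eta$-Hermitian matrices together, define for ordinary or dual matrices
\begin{equation}\label{eq:tilde}
\widetilde X=\begin{cases}\overline X,&\F=\mathbb{C},\\ \bar\eta X\eta,&\F=\mathbb{H},\end{cases}
\qquad\qquad
X^\sharp=(\widetilde X)^*=\begin{cases}X^\top,&\F=\mathbb{C},\\ X^{\eta H},&\F=\mathbb{H}.\end{cases}
\end{equation}
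In both cases the map $X\mapsto\widetilde X$ is real linear, preserves products and real parts, commutes with $*$, and is its own inverse. Hence $(XY)^\sharp=Y^\sharp X^\sharp$, and
\begin{equation}\label{eq:sym}
(X^*M\widetilde Y)^\sharp=Y^*M\widetilde X\qquad\text{whenever } M^\sharp=M.
\end{equation}

\subsection{The Real Form of the Autonne-Takagi Problem}\label{sec:real}

We regard $\F^n$ as a \emph{real} Euclidean space, with $\langle x,y\rangle=\re(x^*y)$.
Let $M=M^\sharp\in\F^{n\times n}$. Taking real parts in \eqref{eq:sym} gives $\langle x,M\tilde y\rangle=\langle y,M\tilde x\rangle$, so the real linear operator $x\mapsto M\tilde x$ is self-adjoint.
For $\F=\mathbb{C}$ its matrix is the familiar
$\left[\begin{smallmatrix}\re M&\im M\\ \im M&-\re M\end{smallmatrix}\right]$.

We use two elementary facts about a self-adjoint operator on a nonzero finite-dimensional real Euclidean space. It has a unit eigenvector, and it maps the orthogonal complement of its kernel bijectively onto itself.

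\section{Autonne-Takagi Decomposition of Dual Matrices (DTakagi)}\label{sec:takagi}

The following statement contains Theorems 3.1 and 3.3 of \cite{XWY}.

\begin{theorem}[DTakagi]\label{thm:main}
Let $A\in\mathbb{DC}^{n\times n}$ be symmetric, or let $A\in\mathbb{DH}^{n\times n}$ be $\eta$-Hermitian for a unit pure imaginary quaternion $\eta$.
Then, respectively,
\[
A=V\Sigma V^\top\qquad\text{or}\qquad A=V\Sigma V^{\eta H},
\]
where $V$ is a unitary matrix over the same ring as $A$, and $\Sigma\in\mathbb{DR}^{n\times n}$ is diagonal.
\end{theorem}

\begin{proof}
In the notation \eqref{eq:tilde}, we have $A^\sharp=A$ and must show that $A=V\Sigma V^\sharp$. We use induction on $n$. For $n=1$ the blocks $Y$, $Z$ and $A'$ below are empty.

\emph{Step 1: one column.}
The operators $Sx=A_s\tilde x$ and $Tx=A_i\tilde x$ on $\F^n$ are self-adjoint over $\mathbb{R}$, by Section \ref{sec:real}.
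Let $\lambda\in\mathbb{R}$ be an eigenvalue of $S$, let $E$ be its eigenspace, and let $\Pi$ be the orthogonal projection onto $E$.
The operator $\Pi T|_E$ is self-adjoint, so it has a unit eigenvector $u\in E$ with an eigenvalue $\mu\in\mathbb{R}$.
This means that $Tu-\mu u\in E^\perp$. Since $\lambda I-S$ maps $E^\perp$ onto itself, there is $w\in E^\perp$ with
\begin{equation}\label{eq:w}
(\lambda I-S)w=Tu-\mu u.
\end{equation}
Put $v=u+\epsilon w$ and $\sigma=\lambda+\epsilon\mu$. Then $v^*v=1+2\epsilon\langle u,w\rangle=1$, and
\begin{equation}\label{eq:v}
A\tilde v=Su+\epsilon(Sw+Tu)=\lambda u+\epsilon(\lambda w+\mu u)=v\sigma .
\end{equation}

\emph{Step 2: deflation.}
Complete $u$ to a unitary matrix $[\,u\ \ Y\,]\in\F^{n\times n}$ by the Gram-Schmidt process over $\F$, and put $Z=(I-vv^*)Y$.
Since $v^*v=1$ and $v^*Y=\epsilon w^*Y$, we have
\[
v^*Z=O,\qquad Z^*Z=I-(v^*Y)^*(v^*Y)=I.
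\]
Thus $W=[\,v\ \ Z\,]$ is unitary.
By \eqref{eq:v}, the matrix $B=W^*A\widetilde W$ has first column $W^*v\sigma=e_1\sigma$. By \eqref{eq:sym}, $B^\sharp=B$.
Hence $B=\diag(\sigma,A')$ with $(A')^\sharp=A'$.
By induction, $A'=V'\Sigma'(V')^\sharp$ with $V'$ unitary and $\Sigma'$ dual real diagonal.
As $\widetilde WW^\sharp=\widetilde{WW^*}=I$, we obtain
\[
A=WBW^\sharp=V\Sigma V^\sharp,\qquad V=W\diag(1,V'),\quad \Sigma=\diag(\sigma,\Sigma').\qedhere
\]
\end{proof}

\begin{remark}\label{rem:sign}
The diagonal of $\Sigma$ can be made nonnegative and nonincreasing in the order of $\mathbb{DR}$.
Take $\omega=\ii$ if $\F=\mathbb{C}$. If $\F=\mathbb{H}$, take for $\omega$ a unit pure imaginary quaternion orthogonal to $\eta$.
Then $\tilde\omega=-\omega$, so $\omega\omega^\sharp=-1$.
We may therefore change the sign of a diagonal entry of $\Sigma$ by multiplying the corresponding column of $V$ on the right by $\omega$. A permutation then orders the entries.
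\end{remark}

Algorithm \ref{alg:takagi} records the construction. It is meant in exact arithmetic, since $E$ does not depend continuously on $A_s$.

\begin{algorithm}[htb]
\DontPrintSemicolon
\KwInput{$A=A^\sharp\in\DF^{n\times n}$, where $\F=\mathbb{C}$ or $\mathbb{H}$.}
Find an eigenvalue $\lambda$ of $S$ and its real eigenspace $E$.\;
Find a unit eigenvector $u$ of $\Pi T|_E$ and its eigenvalue $\mu$.\;
Solve \eqref{eq:w} for $w\in E^\perp$. Set $v=u+\epsilon w$ and $\sigma=\lambda+\epsilon\mu$.\;
Complete $u$ to a unitary $[\,u\ \ Y\,]$, and set $Z=(I-vv^*)Y$.\;
If $n>1$, apply the algorithm to $Z^*A\widetilde Z$ to get $V'$ and $\Sigma'$.\;
\KwOutput{$V=[\,v\ \ ZV'\,]$ and $\Sigma=\diag(\sigma,\Sigma')$, with $A=V\Sigma V^\sharp$.}
\caption{DTakagi by deflation}\label{alg:takagi}
\end{algorithm}

\subsection{Dual Skew-Hermitian and Hermitian Matrices}

Yao and Hou derive the $\eta$-Hermitian decomposition from the diagonalization of skew-Hermitian matrices \cite[Theorem 3.8]{YH}. Here that diagonalization follows from Theorem \ref{thm:main}, through the correspondence used in \cite{HZ,YH}.

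\begin{corollary}
If $K\in\mathbb{DH}^{n\times n}$ and $K^*=-K$, then $K=V(\Sigma\ii)V^*$ with $V\in\mathbb{DH}^{n\times n}$ unitary and $\Sigma\in\mathbb{DR}^{n\times n}$ nonnegative diagonal.
\end{corollary}

\begin{proof}
The matrix $-K\ii$ is $\ii$-Hermitian. Theorem \ref{thm:main} and Remark \ref{rem:sign} give $-K\ii=V\Sigma(-\ii)V^*\ii$. Now multiply on the right by $\ii$.
\end{proof}

\begin{remark}
The proof of Theorem \ref{thm:main} uses only the properties of $X\mapsto\widetilde X$ listed after \eqref{eq:tilde}, and the identity map has them too.
With $\widetilde X=X$, the same proof shows that every Hermitian matrix over $\mathbb{DR}$, $\mathbb{DC}$ or $\mathbb{DH}$ is unitarily similar to a dual real diagonal matrix; compare \cite{Gutin} and \cite[Theorem 4.1]{QL}.
\end{remark}

\section{LU Decomposition of Dual Matrices (DLU)}\label{sec:lu}

Theorems 4.1 and 4.2 of \cite{XWY} are proved there from the general solution of a Sylvester equation \cite{BK} and from the existence criteria in \cite{Wang,WCL}.
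The direct proof below needs none of these results. The parametrization \eqref{eq:LU} and the recurrences \eqref{eq:P} are those of \cite{XWY}.

A \emph{dual rank-$k$ decomposition} of $A\in\DF^{m\times n}$ is a factorization $A=FG$, where $F$ is $m\times k$, $G$ is $k\times n$, and $F_s,G_s$ have rank $k$.
A \emph{dual Moore-Penrose generalized inverse} (DMPGI) of $A$ is a dual matrix $X$ such that $AXA=A$, $XAX=X$, and $AX$ and $XA$ are Hermitian.

\begin{theorem}[DLU]\label{thm:lu}
Let $A\in\DF^{m\times n}$ and $A_s=L_sU_s$, where $L_s\in\F^{m\times k}$ is lower trapezoidal, $U_s\in\F^{k\times n}$ is upper trapezoidal, and both have rank $k$. Assume that
\begin{equation}\label{eq:pivot}
L_s(q,q)\ne0\quad\text{and}\quad U_s(q,q)\ne0\qquad(1\le q<k).
\end{equation}
Write $L_s^\dagger=(L_s^*L_s)^{-1}L_s^*$ and $U_s^\dagger=U_s^*(U_sU_s^*)^{-1}$. Then these four statements are equivalent:
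\begin{enumerate}[label=(\arabic*),nosep]
\item $A$ has a DMPGI;
\item $A$ has a dual rank-$k$ decomposition;
\item $A=(L_s+\epsilon L_i)(U_s+\epsilon U_i)$ for some lower trapezoidal $L_i$ and upper trapezoidal $U_i$;
\item $R:=(I-L_sL_s^\dagger)A_i(I-U_s^\dagger U_s)=O$.
\end{enumerate}
When they hold, put $B=L_s^\dagger A_i$ and $C=(I-L_sL_s^\dagger)A_iU_s^\dagger$. The pairs in (3) are exactly
\begin{equation}\label{eq:LU}
L_i=C+L_sP,\qquad U_i=B-PU_s,
\end{equation}
where $P\in\F^{k\times k}$ has an arbitrary diagonal and, for $1\le q<p\le k$,
\begin{equation}\label{eq:P}
\begin{aligned}
P(p,q)&=\Big(B(p,q)-\sum_{l<q}P(p,l)U_s(l,q)\Big)U_s(q,q)^{-1},\\
P(q,p)&=-L_s(q,q)^{-1}\Big(C(q,p)+\sum_{l<q}L_s(q,l)P(l,p)\Big).
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
$(3)\Rightarrow(2)$: This holds by definition.

$(2)\Rightarrow(1)$: Let $A=FG$. The matrices $F^*F$ and $GG^*$ have invertible standard parts, so MacDuffee's classical formula $X=G^*(GG^*)^{-1}(F^*F)^{-1}F^*$ makes sense.
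It gives $AX=F(F^*F)^{-1}F^*$ and $XA=G^*(GG^*)^{-1}G$, and the four conditions follow.

$(1)\Rightarrow(4)$: The infinitesimal part of $A=AXA$ reads
\[
A_i=A_iX_sA_s+A_sX_iA_s+A_sX_sA_i.
\]
Each term begins with $L_s$ or ends with $U_s$. Since $(I-L_sL_s^\dagger)L_s=O$ and $U_s(I-U_s^\dagger U_s)=O$, we get $R=O$.

$(4)\Rightarrow(3)$: Expanding $R$ gives $L_sB+CU_s=A_i-R=A_i$. Hence, for every $P$, the pair \eqref{eq:LU} satisfies the required equation $L_sU_i+L_iU_s=A_i$.
The pair is trapezoidal exactly when $U_i(p,q)=L_i(q,p)=0$ for $q<p\le k$.
By \eqref{eq:pivot}, these conditions are the equations \eqref{eq:P}, which determine the off-diagonal entries of $P$ successively for $q=1,\dots,k-1$.

Finally, take any pair as in (3), and put $P=L_s^\dagger L_i$. Substituting $A_i=L_sU_i+L_iU_s$ into $B$ and $C$ gives $B=U_i+PU_s$ and $C=L_i-L_sP$. So the pair has the form \eqref{eq:LU}, and \eqref{eq:P} holds because the pair is trapezoidal.
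\end{proof}

\begin{remark}
Assumption \eqref{eq:pivot} is not stated in \cite{XWY}, but the formulas there divide by exactly these entries. Without it the equivalence is false (Example \ref{ex:pivot}).
The proof above never commutes two scalars, so it includes the quaternion case raised in \cite[Remark 4.2]{XWY}. An elimination algorithm for dual quaternion matrices is given in \cite{WLWXZ}.
\end{remark}

\section{Examples}\label{sec:ex}

The first example runs Algorithm \ref{alg:takagi} at a repeated singular value. The other two explain the form in which the theorems are stated.

\begin{example}\label{ex:repeated}
Let $A=I_2+\epsilon(1+\ii)J\in\mathbb{DC}^{2\times2}$, where $J=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$.
Here $Sx=\bar x$. For $\lambda=1$ we get $E=\mathbb{R}^2$ and $\Pi T|_E=J$.
Choose $u=(1,1)^\top/\sqrt2$, so that $\mu=1$ and $w=\ii u/2$.
With $Y=(1,-1)^\top/\sqrt2$, deflation leaves $A'=1-\epsilon(1+\ii)$. A second step gives
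\[
V=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}
\begin{bmatrix}1+\epsilon\ii/2&0\\0&1-\epsilon\ii/2\end{bmatrix},
\qquad
\Sigma=\begin{bmatrix}1+\epsilon&0\\0&1-\epsilon\end{bmatrix}.
\]
Algorithm 1 of \cite{XWY} instead takes the singular values of $A_i$ and returns $\Sigma=(1+\sqrt2\,\epsilon)I_2$.
No unitary $V$ goes with that matrix, because $V\Sigma^2V^*=AA^*=I_2+2\epsilon J$ is not scalar.
\end{example}

\begin{example}
Some formulas in \cite{XWY} express unitarity as $VV^\top=I$ or $VV^{\eta H}=I$; the latter was pointed out in \cite{YH}.
With that meaning the decomposition need not exist.
The matrix $N=\left[\begin{smallmatrix}1&\ii\\ \ii&-1\end{smallmatrix}\right]$ is symmetric and $\mathbf{j}$-Hermitian, and $N^2=O$.
If $N=V\Sigma V^\sharp$ with $VV^\sharp=I$, then $N=V_s\Sigma_sV_s^{-1}$ with $\Sigma_s$ real diagonal. This forces $\Sigma_s^2=O$ and hence $N=O$, a contradiction.
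So ``unitary'' has to be read in its usual sense, $V^*V=I$, as in Theorem \ref{thm:main}.
\end{example}

\begin{example}\label{ex:pivot}
Let $k=2$ and
\[
A=\begin{bmatrix}0&\epsilon\\1&0\\0&1\end{bmatrix},\qquad L_s=A_s,\qquad U_s=I_2.
\]
All hypotheses of Theorem \ref{thm:lu} except \eqref{eq:pivot} hold, and $R=O$.
Suppose that $A=LU$ with $L$ lower and $U$ upper trapezoidal.
Then $L(2,1)U(1,1)=1$ and $L(1,1)U(1,1)=0$, so $L(1,1)=0$. This contradicts $L(1,1)U(1,2)=\epsilon$.
\end{example}

\section{Conclusion}

Over the real numbers, the first column of a dual Autonne-Takagi decomposition comes from a symmetric eigenvalue problem and its first-order correction.
One Gram-Schmidt step then lowers the dimension. This proves the decomposition for dual complex symmetric and dual quaternion $\eta$-Hermitian matrices at once.
Under the pivot assumption \eqref{eq:pivot}, the dual LU criterion and its equivalence with the existence of the DMPGI follow from direct multiplication and triangular substitution.

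\end{document}
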